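\documentclass[a4paper,leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tod}{\xrightarrow{\ \mathcal{D}\ }}
\newcommand{\toas}{\xrightarrow{\ a.s.\ }}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\parskip5pt
\title{A short proof of the limit theorems for gamma kernel regression in ergodic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Rosa and Nogueira (\cite{RN}) proved that the gamma kernel estimators of a regression function and of a density are strongly uniformly consistent and asymptotically normal for stationary ergodic data. We give a short proof of these results. Uniform consistency follows from one elementary bound on the Mellin transform of the kernel, with no truncation of the response, no covering of the interval and no Lipschitz estimate. The argument also allows smaller bandwidths. The four statements on asymptotic normality come from a single computation.

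\section{Introduction}

A symmetric kernel applied to non-negative data puts weight outside the support and is biased near the origin. Chen (\cite{Chen}) avoided this by smoothing with a gamma density whose shape depends on the point of estimation. For independent observations, the resulting estimators have been studied by Bouezmarni and Scaillet (\cite{BS}), Shi and Song (\cite{SS}) and, more recently, by Funke and Hirukawa (\cite{FH}), who give uniform rates, and Ouimet (\cite{Ouimet}), who treats minimax properties.

For ergodic data one usually splits a kernel sum into a martingale and its compensator (cf.\ La\"{\i}b and Louani (\cite{LL}) and Chaubey et al.\ (\cite{CLS})). In this way Rosa and Nogueira (\cite{RN}) obtained strong uniform consistency and asymptotic normality for the gamma kernel. Theirs is the only proof of these statements that we know. Its consistency part follows the standard scheme of truncation and covering (cf.\ Hansen (\cite{Hansen})). Large responses are removed with the lemmas of Kronecker and Van Ryzin. The kernel is shown to be Lipschitz in the point of estimation, through estimates on the gamma and digamma functions. Azuma's inequality is then applied on a fine grid.

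We replace all these steps by one observation: the gamma kernel at the point $x$, with bandwidth $h$, is a superposition of the functions $y\mapsto y^{-is}$, $s\in\R$, with weights of modulus at most
\[
\frac{1}{2\pi\,(x+hs^2/2)}.
\]
The data then enter only through scalar martingales that involve neither $x$ nor $h$. Since the bound decreases in both $x$ and $h$, a supremum over these parameters is controlled by inserting their smallest values.

Separating the data from the point of estimation by Fourier inversion is an idea of Parzen (\cite{Parzen}) for convolution kernels, which Bierens (\cite{Bierens}) applied to regression with dependent data. Geenens (\cite{Geenens}) used Mellin transforms to analyse a different estimator on the half-line, built as a multiplicative convolution. Chen's estimator is not a convolution of either kind. Our point is that the monotone bound above makes Parzen's idea work nevertheless, and gives almost sure convergence. For asymptotic normality we keep the martingale method of \cite{RN}. There the gain comes from normalizing by the $L^2$ norm of the kernel, so that density and regression, in the interior and at the origin, are treated at once.

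Section \ref{S2} fixes the notation and the hypotheses. Section \ref{S3} states the theorems and compares them with those of \cite{RN}. Section \ref{S4} contains the proofs, followed by the two lemmas on the kernel that they use.

\section{Assumptions and notations}\label{S2}

The observations come from a strictly stationary ergodic process $(X_t,Y_t)_{t\in\Z}$ with values in $[0,\infty)^2$, and $X_t$ has density $f$. Given a real measurable function $\Phi$ with $E|\Phi(Y_1)|<\infty$, put $R(x)=E(\Phi(Y_1)\mid X_1=x)$. For $x\ge0$ and $h>0$, the gamma kernel is the probability density
\[
K_{x,h}(y)=\frac{y^{x/h}\,e^{-y/h}}{h^{x/h+1}\,\Gamma(x/h+1)},\qquad y\ge0 .
\]
Given positive bandwidths $h_n\to0$, let
\[
D_n(x)=\frac1n\sum_{t=1}^nK_{x,h_n}(X_t),\qquad
N_n(x)=\frac1n\sum_{t=1}^n\Phi(Y_t)K_{x,h_n}(X_t).
\]
The estimators of $f$ and $R$ are $D_n$ and $R_n=N_n/D_n$, with $R_n=0$ where $D_n=0$.

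We write $\F_t=\sigma\{(X_j,Y_j),\,j\le t\}$ and $\G_t=\F_t\vee\sigma(X_{t+1})$. The norm of $L^p(P)$ is $\|\cdot\|_p$, and $\|\cdot\|_\infty$ is the supremum norm on $[0,\infty)$. The continuous functions on $[0,\infty)$ that vanish at infinity form the space $C_0$. An integral without limits is taken over $(0,\infty)$ with respect to $dy$. The hypotheses are numbered as in \cite{RN}.

\begin{enumerate}
\item[(H1)] Each $X_t$ has a conditional density $f_t$ given $\F_{t-1}$, and $f_t,f\in C_0$.
\item[(H2)] The averages $\bar f_n=\frac1n\sum_{t=1}^nf_t$ satisfy $\|\bar f_n-f\|_\infty\to0$ a.s.
\item[(H3)] $R$ is bounded and continuous on $[0,\infty)$.
\item[(H4)] $E(\Phi(Y_t)\mid\G_{t-1})=R(X_t)$ for all $t$.
\end{enumerate}

\section{Main results}\label{S3}

\subsection{Strong uniform consistency of $D_n$ and $R_n$}

Fix $\Delta=[a,b]$, with $0<a<b<\infty$.

\begin{theorem}\label{T1}
Assume (H1) and (H2). If $nh_n/\log\log n\to\infty$, then
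\[
\sup_{x\in\Delta}|D_n(x)-f(x)|\toas0 .
\]
\end{theorem}

\begin{theorem}\label{T2}
Assume (H1)--(H4), $\inf_\Delta f>0$, and $E|\Phi(Y_1)|^{1+\tau}<\infty$ for some $\tau>0$. If
\[
\inf_n n^\theta h_n>0\quad\text{for some}\quad 0<\theta<\min\Big\{1,\frac{2\tau}{1+\tau}\Big\},
\]
then
\[
\sup_{x\in\Delta}|R_n(x)-R(x)|\toas0 .
\]
\end{theorem}

\subsection{Asymptotic normality of $D_n$ and $R_n$}

The limit laws require four more hypotheses.

\begin{enumerate}
\item[(H5)] $E|\Phi(Y_1)|^{2+\zeta}<\infty$ for some $\zeta>0$.
\item[(H6)]
\begin{enumerate}
\item[(i)] $E(\Phi(Y_t)^2\mid\G_{t-1})=E(\Phi(Y_t)^2\mid X_t)$ for all $t$.
\item[(ii)] $E(|\Phi(Y_1)|^{2+\zeta}\mid X_1=y)$ is bounded in $y\ge0$.
\item[(iii)] $\sigma^2(y)=\mathrm{Var}(\Phi(Y_1)\mid X_1=y)$ is continuous in $y\ge0$.
\end{enumerate}
\item[(H7)] $f$ and $R$ have bounded continuous second derivatives on $[0,\infty)$.
\item[(H8)] $\sup_{y\ge0}\|\bar f_n(y)-f(y)\|_2=O(n^{-1/2})$.
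\end{enumerate}

\begin{theorem}\label{T3}
Assume (H1), (H2), (H8) and the part of (H7) that concerns $f$. Let $f(x)>0$.
\begin{enumerate}
\item[a)] If $x>0$, $nh_n^{1/2}\to\infty$ and $nh_n^{5/2}\to0$, then
\[
n^{1/2}h_n^{1/4}\,(D_n(x)-f(x))\tod\mathcal N\Big(0,\frac{f(x)}{2\sqrt{\pi x}}\Big).
\]
\item[b)] If $x=0$, $nh_n\to\infty$ and $nh_n^3\to0$, then
\[
(nh_n)^{1/2}\,(D_n(0)-f(0))\tod\mathcal N\Big(0,\frac{f(0)}2\Big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T4}
Assume (H1)--(H8) and let $f(x)>0$.
\begin{enumerate}
\item[a)] If $x>0$, $nh_n^{1/2}\to\infty$ and $nh_n^{5/2}\to0$, then
\[
n^{1/2}h_n^{1/4}\,(R_n(x)-R(x))\tod\mathcal N\Big(0,\frac{\sigma^2(x)}{2\sqrt{\pi x}\,f(x)}\Big).
\]
\item[b)] If $x=0$, $nh_n\to\infty$ and $nh_n^3\to0$, then
\[
(nh_n)^{1/2}\,(R_n(0)-R(0))\tod\mathcal N\Big(0,\frac{\sigma^2(0)}{2f(0)}\Big).
\]
\end{enumerate}
\end{theorem}

\subsection{Comments on the assumptions}

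Each theorem contains the one with the same number in \cite{RN}. Theorem \ref{T1} is stated there with $\log n$ in place of $\log\log n$. Theorem \ref{T2} is stated under the conditions $n\sqrt{h_n}\uparrow\infty$ and $n^\theta h_n/\log n\to\infty$ for some $0<\theta<\tau/(1+\tau)$, the second of which already implies ours. For a square integrable response and $h_n=n^{-\alpha}$, the admissible range grows from $0<\alpha<1/2$ to $0<\alpha<1$. Theorem \ref{T3} is stated in \cite{RN} with the extra hypothesis that $\frac1n\sum_{t\le n}f_t^2$ converges uniformly, which we do not need.

In \cite{RN} the densities are assumed continuous on the whole real line. This would force $f(0)=0$, so we ask for continuity on $[0,\infty)$ only, which gives content to the statements b).

Finally, (H6) and Jensen's inequality show that $\sigma^2$ is bounded on $\{f>0\}$. Its values elsewhere play no role, so we take it bounded and continuous on $[0,\infty)$.

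\section{Appendix}\label{S4}

We begin with two consequences of the hypotheses. If $\xi$ is integrable, $E(\xi\mid\G_{t-1})=m(X_t)$ and $g$ is bounded and measurable, then conditioning first on $\G_{t-1}$ gives
\begin{equation}\label{cond}
E(\xi\,g(X_t)\mid\F_{t-1})=\int g\,m\,f_t .
\end{equation}
If $g$ is bounded and continuous and $0<\ell_n\to0$, then almost surely
\begin{equation}\label{approx}
\int K_{x,\ell_n}\,g\,\bar f_n\longrightarrow g(x)f(x),\quad\text{uniformly for $x$ in bounded sets.}
\end{equation}
Indeed, replacing $\bar f_n$ by $f$ changes the integral by at most $\|g\|_\infty\|\bar f_n-f\|_\infty$, and Lemma \ref{L2}\,a) applies to $gf$.

We also use two standard facts about scalar martingales. First, let $(M_n)$ be a complex martingale with $M_0=0$ whose increments have $L^p$ norm at most $B$. Then
\begin{equation}\label{max}
\Big\|\max_{n\le N}|M_n|\Big\|_p\le
\begin{cases}
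\frac{4p}{p-1}\,B\,N^{1/p},&1<p\le2,\\[3pt]
4B\sqrt{pN},&p\ge2 .
\end{cases}
\end{equation}
This is Doob's inequality for the real and imaginary parts, combined with the following bounds for real martingales: $E|M_N|^p\le2NB^p$ if $1<p\le2$ (von Bahr and Esseen (\cite{vBE}), Theorem 2), and $\|M_N\|_p^2\le(p-1)NB^2$ if $p\ge2$ (Rio (\cite{Rio}), Theorem 2.1). The second line of (\ref{max}) is needed only for Theorem \ref{T1}.

Second, for each $n$ let $U_{n,1},\dots,U_{n,n}$ be real martingale differences for $(\F_t)$. If, for some constants $\gamma\ge0$ and $r>2$,
\begin{equation}\label{mclt}
\sum_{t=1}^nE(U_{n,t}^2\mid\F_{t-1})\xrightarrow{\ P\ }\gamma
\qquad\text{and}\qquad\sum_{t=1}^nE|U_{n,t}|^r\to0,
\end{equation}
then $\sum_tU_{n,t}\tod\mathcal N(0,\gamma)$. This is Corollary 3.1 of Hall and Heyde (\cite{HH}), with Lyapunov's condition in place of Lindeberg's.

The letter $C$ denotes constants that do not depend on $n$ or $k$.

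\subsection{Proofs of main results}

\subsubsection{Proof of Theorem \ref{T2}}

Put $\overline N_n(x)=\int K_{x,h_n}R\,\bar f_n$. By (\ref{approx}), $\overline N_n\to Rf$ uniformly on $\Delta$, almost surely. To estimate $N_n-\overline N_n$, note that almost surely all $X_t$ are positive, and define
\[
M_n(s)=\sum_{t=1}^n\Big(\Phi(Y_t)X_t^{-is}-\int y^{-is}R(y)f_t(y)\,dy\Big),\qquad s\in\R .
\]
By (H4) and (\ref{cond}), this is a martingale for each $s$, and its increments have $L^p$ norm at most $2\|\Phi(Y_1)\|_p$. Lemma \ref{L1} and Fubini's theorem give, for all $x>0$ simultaneously,
\[
|N_n(x)-\overline N_n(x)|=\frac1{2\pi n}\Big|\int_\R\kappa_{x,h_n}(s)M_n(s)\,ds\Big|
\le\frac1{2\pi n}\int_\R\frac{|M_n(s)|}{x+h_ns^2/2}\,ds .
\]
Let $I_k=\{n:2^k\le n<2^{k+1}\}$ and $\eta_k=\min_{n\in I_k}h_n$. Then
\[
S_k:=\max_{n\in I_k}\,\sup_{x\in\Delta}|N_n(x)-\overline N_n(x)|
\le\frac{2^{-k}}{2\pi}\int_\R\frac{\max_{n\le2^{k+1}}|M_n(s)|}{a+\eta_ks^2/2}\,ds .
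\]
Since $\int_\R(a+\eta s^2/2)^{-1}ds=2\pi/\sqrt{2a\eta}$, Minkowski's integral inequality yields
\begin{equation}\label{block}
\|S_k\|_p\le\frac{2^{-k}}{\sqrt{2a\eta_k}}\ \sup_{s\in\R}\Big\|\max_{n\le2^{k+1}}|M_n(s)|\Big\|_p,\qquad p\ge1 .
\end{equation}

Take $p=\min\{1+\tau,2\}$. By hypothesis, $\theta/2<1-1/p$ and $\eta_k^{-1}\le C2^{k\theta}$. So (\ref{max}) and (\ref{block}) give
\[
\sum_kES_k\le C\sum_k2^{-k(1-1/p-\theta/2)}<\infty .
\]
Hence $S_k\to0$, and so $N_n\to Rf$ uniformly on $\Delta$, almost surely. The case $\Phi=R=1$ gives $D_n\to f$ in the same sense. As $\inf_\Delta f>0$ and $R$ is bounded, the theorem follows by division. \qed

\subsubsection{Proof of Theorem \ref{T1}}

Take $\Phi=R=1$ above. It is again enough to show that $S_k\to0$ a.s., and (\ref{block}) holds for any bandwidths. For $k\ge3$, use it with $p=2\log k$. By the second line of (\ref{max}),
\[
\|S_k\|_p\le C\Big(\frac{\log k}{2^k\eta_k}\Big)^{1/2}
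\le C\max_{n\in I_k}\Big(\frac{\log\log n}{nh_n}\Big)^{1/2}\longrightarrow0 .
\]
For each $\varepsilon>0$ and all large $k$, Markov's inequality therefore gives $P(S_k>\varepsilon)\le e^{-p}=k^{-2}$. The Borel--Cantelli lemma finishes the proof. \qed

\subsubsection{Proof of Theorem \ref{T4}}

Write $K=K_{x,h_n}$ and $v_n=\int K^2$. By Lemma \ref{L2}\,b),
\begin{equation}\label{vn}
v_n\sim\frac1{2\sqrt{\pi xh_n}}\quad\text{if }x>0,\qquad v_n=\frac1{2h_n}\quad\text{if }x=0 .
\end{equation}
So in both cases a) and b) we have $v_n\to\infty$, $v_n/n\to0$ and $nh_n^2/v_n\to0$. Fix $c\in\R$ and consider the bounded continuous functions $m=R-c$ and $w=\sigma^2+m^2$. We shall prove that
\begin{equation}\label{clt}
\sqrt{n/v_n}\,\big(N_n(x)-cD_n(x)-m(x)f(x)\big)\tod\mathcal N\big(0,w(x)f(x)\big).
\end{equation}

Let $V_t=(nv_n)^{-1/2}(\Phi(Y_t)-c)K(X_t)$. By (H4) and (\ref{cond}),
\[
\mu_t:=E(V_t\mid\F_{t-1})=(nv_n)^{-1/2}\int Kmf_t .
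\]
The left side of (\ref{clt}) is therefore
\[
\sum_{t=1}^n(V_t-\mu_t)+\sqrt{\frac n{v_n}}\int Km\,(\bar f_n-f)+\sqrt{\frac n{v_n}}\Big(\int Kmf-m(x)f(x)\Big).
\]
The second term has $L^2$ norm $O(v_n^{-1/2})$, by (H8) and Minkowski's inequality. Next, Taylor's formula gives $\|g'\|_\infty\le2\|g\|_\infty+\|g''\|_\infty$ for $g=m$ and $g=f$, so $(mf)''$ is bounded by (H7). The third term is then $O(h_n\sqrt{n/v_n})$, by Lemma \ref{L2}\,a). Both terms tend to zero, and it remains to check (\ref{mclt}) for $U_{n,t}=V_t-\mu_t$.

By (H4) and (H6)(i), $E((\Phi(Y_t)-c)^2\mid\G_{t-1})=w(X_t)$. Since $K^2/v_n=K_{x,h_n/2}$ by Lemma \ref{L2}\,b), formula (\ref{cond}) gives
\[
\sum_{t=1}^nE(U_{n,t}^2\mid\F_{t-1})=\int K_{x,h_n/2}\,w\,\bar f_n-\sum_{t=1}^n\mu_t^2 .
\]
The integral tends a.s.\ to $w(x)f(x)$, by (\ref{approx}). Stationarity and Minkowski's inequality give
\[
E\sum_{t=1}^n\mu_t^2\le v_n^{-1}\|m\|_\infty^2\,\sup_{y\ge0}\|f_1(y)\|_2^2\longrightarrow0 .
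\]
Here the supremum is finite by (H8), because $0\le f_1\le n_0\bar f_{n_0}$ for any fixed $n_0$.

Finally, let $r=2+\zeta$. Lemma \ref{L2}\,b) gives $\int K^r\le\|K\|_\infty^\zeta v_n\le Cv_n^{1+\zeta}$. By (H6)(ii) and the boundedness of $f$,
\[
\sum_{t=1}^nE|U_{n,t}|^r\le2^rnE|V_1|^r\le Cn(nv_n)^{-r/2}\int K^r\le C(v_n/n)^{\zeta/2}\longrightarrow0 .
\]
This proves (\ref{clt}).

With $\Phi=1$ and $c=0$, (\ref{clt}) shows that $D_n(x)\to f(x)$ in probability. With the given $\Phi$ and $c=R(x)$, it reads
\[
\sqrt{n/v_n}\,D_n(x)\,(R_n(x)-R(x))\tod\mathcal N\big(0,\sigma^2(x)f(x)\big).
\]
Slutsky's lemma and (\ref{vn}) now give a) and b). \qed

\subsubsection{Proof of Theorem \ref{T3}}

For $\Phi=1$ we have $R=1$ and $\sigma^2=0$, so (H3)--(H6) and the part of (H7) that concerns $R$ hold automatically. The theorem is then (\ref{clt}) with $c=0$, together with (\ref{vn}). \qed

\subsection{Auxiliary results}

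The first lemma combines the classical Mellin transform of a gamma density with an elementary inequality, proved by the recursion behind Euler's product for $\Gamma$.

\begin{lemma}\label{L1}
For $x,h>0$ there is a continuous function $\kappa_{x,h}$ on $\R$ such that
\[
|\kappa_{x,h}(s)|\le\frac1{x+hs^2/2}\qquad\text{and}\qquad
K_{x,h}(y)=\frac1{2\pi}\int_\R\kappa_{x,h}(s)\,y^{-is}\,ds,\quad y>0 .
\]
\end{lemma}

\begin{proof}
The function $z\mapsto K_{x,h}(e^z)$ is continuous and integrable on $\R$, with Fourier transform
\[
\kappa_{x,h}(s)=\int y^{is-1}K_{x,h}(y)\,dy=\frac{h^{is}\,\Gamma(x/h+is)}{x\,\Gamma(x/h)} .
\]
Fix $s$ and put $\rho(u)=\Gamma(u)/|\Gamma(u+is)|$ for $u>0$. Euler's integral shows that $\rho\ge1$. From $\Gamma(z+1)=z\Gamma(z)$, and since a modulus is at least the real part,
\[
\frac{\rho(u)}{\rho(u+2)}=\Big|\Big(1+\frac{is}u\Big)\Big(1-\frac{is}{u+1}\Big)\Big|\ge1+\frac{s^2}{u(u+1)} .
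\]
As $\rho(u+2)\ge1$, it follows that
\[
\rho(u)-\rho(u+2)\ge\frac{s^2}{u(u+2)}=\frac{s^2}2\Big(\frac1u-\frac1{u+2}\Big).
\]
Summing over $u,u+2,u+4,\dots$ and using $\rho\ge1$ again, we get $\rho(u)\ge1+s^2/(2u)$. For $u=x/h$ this is the stated bound. In particular $\kappa_{x,h}$ is integrable, and Fourier inversion gives the formula for $K_{x,h}$.
\end{proof}

The second lemma collects familiar properties of the kernel (cf.\ Chen (\cite{Chen})).

\begin{lemma}\label{L2}
Let $h\to0$.
\begin{enumerate}
\item[a)] If $g$ is bounded and continuous on $[0,\infty)$, then $\int K_{x,h}\,g\to g(x)$, uniformly for $x$ in bounded sets. If $g$ also has a bounded second derivative, the error is $O(h)$ for each $x\ge0$.
\item[b)] Fix $x\ge0$ and let $v=\int K_{x,h}^2$. Then $K_{x,h}^2=vK_{x,h/2}$. Moreover, $v=1/(2h)$ if $x=0$ and $v\sim1/(2\sqrt{\pi xh})$ if $x>0$. In both cases $\|K_{x,h}\|_\infty=O(v)$.
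\end{enumerate}
\end{lemma}

\begin{proof}
a) The mean and variance of the gamma law give
\[
\int(y-x)K_{x,h}(y)\,dy=h,\qquad\int(y-x)^2K_{x,h}(y)\,dy=xh+2h^2 .
\]
Given $\varepsilon,L>0$, there is $A$ such that $|g(y)-g(x)|\le\varepsilon+A(y-x)^2$ for all $x\in[0,L]$ and $y\ge0$. Integrating this against $K_{x,h}$ proves the first claim. Integrating Taylor's formula proves the second.

b) Both $K_{x,h}^2$ and $K_{x,h/2}$ are multiples of $y^{2x/h}e^{-2y/h}$. With $u=x/h$, their ratio is
\[
v=\frac1{2h}\cdot\frac{\Gamma(2u+1)}{4^u\,\Gamma(u+1)^2} .
\]
The last fraction equals $1$ at $u=0$, and by Stirling's formula it is equivalent to $(\pi u)^{-1/2}$ as $u\to\infty$. Finally, $\|K_{0,h}\|_\infty=1/h$, while Lemma \ref{L1} gives $\|K_{x,h}\|_\infty\le(2xh)^{-1/2}$ for $x>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{vBE}
\textsc{von Bahr, B.} and \textsc{Esseen, C.-G.} (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, \textit{Ann. Math. Statist.}, \textbf{36}, 299--303.

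\bibitem{Bierens}
\textsc{Bierens, H.J.} (1983). Uniform consistency of kernel estimators of a regression function under generalized conditions, \textit{J. Amer. Statist. Assoc.}, \textbf{78}, 699--707.

\bibitem{BS}
\textsc{Bouezmarni, T.} and \textsc{Scaillet, O.} (2005). Consistency of asymmetric kernel density estimators and smoothed histograms with application to income data, \textit{Econometric Theory}, \textbf{21}, 390--412.

\bibitem{CLS}
\textsc{Chaubey, Y.P., La\"{\i}b, N.} and \textsc{Sen, A.} (2010). Generalised kernel smoothing for non-negative stationary ergodic processes, \textit{J. Nonparametr. Stat.}, \textbf{22}, 973--997.

\bibitem{Chen}
\textsc{Chen, S.X.} (2000). Probability density function estimation using gamma kernels, \textit{Ann. Inst. Statist. Math.}, \textbf{52}, 471--480.

\bibitem{FH}
\textsc{Funke, B.} and \textsc{Hirukawa, M.} (2025). On uniform consistency of nonparametric estimators smoothed by the gamma kernel, \textit{Ann. Inst. Statist. Math.}, \textbf{77}.

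\bibitem{Geenens}
\textsc{Geenens, G.} (2017). Mellin-Meijer-kernel density estimation on $\R^+$, arXiv:1707.04301.

\bibitem{HH}
\textsc{Hall, P.} and \textsc{Heyde, C.C.} (1980). \textit{Martingale Limit Theory and Its Application}, Academic Press, New York.

\bibitem{Hansen}
\textsc{Hansen, B.E.} (2008). Uniform convergence rates for kernel estimation with dependent data, \textit{Econometric Theory}, \textbf{24}, 726--748.

\bibitem{LL}
\textsc{La\"{\i}b, N.} and \textsc{Louani, D.} (2010). Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties, \textit{J. Multivariate Anal.}, \textbf{101}, 2266--2281.

\bibitem{Ouimet}
\textsc{Ouimet, F.} (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-H\"older smoothness of the target, arXiv:2602.10103.

\bibitem{Parzen}
\textsc{Parzen, E.} (1962). On estimation of a probability density function and mode, \textit{Ann. Math. Statist.}, \textbf{33}, 1065--1076.

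\bibitem{Rio}
\textsc{Rio, E.} (2009). Moment inequalities for sums of dependent random variables under projective conditions, \textit{J. Theoret. Probab.}, \textbf{22}, 146--163.

\bibitem{RN}
\textsc{Rosa, A.C.} and \textsc{Nogueira, M.E.} (2016). Nonparametric estimation of a regression function using the gamma kernel method in ergodic processes, arXiv:1605.07520.

\bibitem{SS}
\textsc{Shi, J.} and \textsc{Song, W.} (2016). Asymptotic results in gamma kernel regression, \textit{Comm. Statist. Theory Methods}, \textbf{45}, 3489--3509.

\end{thebibliography}
\end{document}
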